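\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\St}{\tilde\Sigma}
\newcommand{\Ss}{\Sigma_{\mathrm s}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Exact Model Averaging from Nearly Linear Local Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A simple way to distribute a least squares problem, or a Newton step, is to solve it on each machine and average the answers. The local answers are biased, so the error stops decreasing once there are many machines. Determinantal averaging removes this floor exactly by weighting the answers. Its guarantee, however, requires of order $Kd$ examples per machine, where $d$ is the dimension and $K\geq d$ bounds the leverage of an example. We show that a different weight achieves the same exactness with $\O(K\log(K\kappa))$ examples, where $\kappa$ bounds the condition number. The error is within a constant factor of the rate of pooled least squares, whatever the number of machines. The weight is a determinant accumulated along one pass of stochastic gradient descent. Like the running time of the accept-reject sampler for determinantal point processes, it is governed by a coupon collector's problem.

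We also prove that every exact weighted averaging rule with comparable second moments needs $\Omega(K\min\{d,\log(d\kappa)\})$ examples. For $K$ between $16d$ and a polynomial in $d$, this determines the required local sample size up to a constant.
\end{abstract}

\maketitle

Model averaging is the cheapest form of distributed learning: each of $M$ machines fits a model to $n$ i.i.d.\ examples and sends it to a server, once. Averaging divides the variance by $M$ and leaves the bias untouched. In misspecified linear regression, and in Newton's method, that bias comes from inverting a sample covariance matrix.

Derezi\'nski and Mahoney~\cite{DM} found an exact remedy. If each answer is weighted by the determinant of the local covariance, the average converges to the right solution as $M\to\infty$, with $n$ fixed. Determinants fluctuate a great deal, though, and their analysis needs $n$ to be at least quadratic in the dimension. To our knowledge it has remained open whether any weights can be both exact and stable when $n$ is nearly linear.

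We answer this question using an idea from the sampling of determinantal point processes (DPPs). Barthelm\'e, Tremblay and Amblard~\cite{BTA} extract a DPP of size $d$ from $\O(d\log d)$ i.i.d.\ proposals by accepting points one at a time, whereas a single global determinant test needs of order $d^2$. Their acceptance rates depend on the proposals only through second moments, so every instance behaves like stratified sampling. Their sampler needs the true covariance, which our machines do not have. We build a weight that retains the reduction to stratified sampling and is exact without that knowledge.

Let $K$ bound the leverage of an example ($K$ is of order $d$ for incoherent data), and let $\kappa$ bound the condition number. We bring the local sample size down from order $Kd$ to $\O(K\log(K\kappa))$. Three settings are covered:
\begin{enumerate}
\item \emph{(least squares)} Each machine sends $d+1$ numbers. For every $M$, and with no model for the responses, the weighted average attains the rate of least squares on all $nM$ examples.
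\item \emph{(Newton steps)} For a given gradient, the squared relative error of the averaged step is $\O(K/(nM))$.
\item \emph{(unbiased estimation)} If the number of examples may be random, the weights can be removed. This gives exactly unbiased estimators of the least squares solution and of the inverse covariance of an unknown distribution.
\end{enumerate}
The dependence on $\kappa$ is necessary. When $\kappa\geq e^d$ we show that the order $Kd$ of determinantal averaging cannot be improved.

\emph{Organisation of the paper.} Section~\ref{sec:background} sets up the problem and reviews earlier work. Section~\ref{sec:main} derives the new rule and its guarantee, and Section~\ref{sec:example} works through an example. Section~\ref{sec:discussion} proves the lower bound and discusses what remains open.

\section{Background and notation}
\label{sec:background}

\subsection{Least squares and Newton steps}

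An example is a pair $(x,y)\in\R^d\times\R$ with finite second moments, drawn from an unknown distribution. Let $g\in\R^d$ be a known vector, and set
\[
\Sigma=\E\,xx^\top,\qquad b=\E\,xy,\qquad w^*=\Sigma^{-1}(b+g).
\]
The case $g=0$ is least squares. The case $y=0$ is a Newton step with Hessian $\Sigma$. We write $\|w\|_\Sigma^2=w^\top\Sigma w$, and
\[
\ell(x)=x^\top\Sigma^{-1}x,\qquad r=y-x^\top w^*,\qquad v=\E[\ell(x)r^2]+d\,g^\top\Sigma^{-1}g .
\]
Note that $\E\,xr=-g$ and $\E\,\ell(x)=d$. When $g=0$, $v/N$ is the asymptotic mean squared error of least squares on $N$ examples. When $y=0$, $v\leq(K+d)\|w^*\|_\Sigma^2$ for the following class.

\begin{definition}
$\D(K,\kappa)$ is the class of distributions such that $\ell(x)\leq K$ almost surely and $I\preceq\Sigma\preceq\kappa I$.
\end{definition}

The inequality $I\preceq\Sigma$ fixes the units. A ridge term $\lambda I$ is included by replacing an example by $\sqrt2\,(x,y)$ or by $(\sqrt{2\lambda d}\,e_i,0)$, with equal probabilities and $i$ uniform. The new leverages are at most twice the larger of $d$ and the largest ridge leverage.

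\subsection{Weighted averaging}

A \emph{rule} is a possibly randomised map from $n$ examples to a weight $a\in\R$ and a vector $u\in\R^d$, the local answer being $u/a$. The machines apply it independently, and the server returns $\hat w=\sum_ju_j/\sum_ja_j$.

\begin{definition}
\label{def:efficient}
A rule is $\alpha$-efficient on $\D(K,\kappa)$ if, for every distribution in the class, $m=\E a$ is non-zero and
\[
\E u=mw^*,\qquad \E a^2\leq\alpha m^2,\qquad \E\|u-aw^*\|_\Sigma^2\leq\alpha m^2\,\frac vn .
\]
\end{definition}

We call the first condition \emph{exactness}. It gives $\hat w\to w^*$ as $M\to\infty$. The second says that the effective number of machines is at least $M/\alpha$. By Chebyshev's inequality, for every $M$ and $\delta>0$,
\[
\|\hat w-w^*\|_\Sigma^2\leq\frac{4\alpha v}{\delta nM}
\quad\text{with probability at least}\quad 1-\delta-\frac{4\Var a}{Mm^2}.
\]

\subsection{Matrix facts}

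The letter $C$ denotes absolute constants, $\|\cdot\|_1$ is the nuclear norm, and $(n)_j=n!/(n-j)!$. Let $\Lambda^jA$ be the $j$-th exterior power of $A$, and $A^{[j]}$ the derivative of $\Lambda^j(I+tA)$ at $t=0$. The map $\Lambda^j$ is multiplicative and $A\mapsto A^{[j]}$ is linear. For symmetric $A$, the eigenvalues of $A^{[j]}$ are the sums of $j$ eigenvalues of $A$ with distinct indices. If $A$ has rank one, then $\Lambda^j(I+A)=I+A^{[j]}$. Finally, $\det(I+tA^\top A)=\sum_jt^j\|\Lambda^jA\|_F^2$.

Let $\Phi(A)=\prod_i(1+s_i(A))$, where the $s_i$ are the singular values. Then
\begin{equation}
\label{eq:phi}
\begin{gathered}
|\det(I+A)-1|\leq\Phi(A)-1,\qquad \|\adj(I+A)\|\leq\Phi(A)\leq e^{\|A\|_1},\\
\Phi(A+B)\leq\Phi(A)\Phi(B).
\end{gathered}
\end{equation}
The first line follows from $\det(I+A)=\sum_j\tr\Lambda^jA$ and $s_i(I+A)\leq1+s_i(A)$. The second is the Rotfel'd--Seiler--Simon inequality~\cite{SS}.

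We also use the matrix Chernoff bound~\cite{Tropp}. Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $K$, and suppose that the sum has mean $\mu I$. For $\varepsilon\in[0,1]$, each of the events $\lambda_{\min}\leq(1-\varepsilon)\mu$ and $\lambda_{\max}\geq(1+\varepsilon)\mu$ has probability at most $pe^{-\varepsilon^2\mu/(3K)}$.

\subsection{State-of-the-art}

The bias floor of unweighted averaging is analysed in~\cite{ZDW,WGM}. Much work lowers it, by bootstrap corrections~\cite{ZDW}, by sparse sketches~\cite{DLDM}, or by leverage corrections~\cite{NLLM}. Tail-averaged stochastic gradient descent (SGD) has a bias that decays exponentially with $n$~\cite{JKKNS}. This is enough for many practical purposes, but the guarantee still requires $n$ to grow with $M$.

Exact methods mostly change the way data are collected. Volume-rescaled sampling~\cite{DWH} and surrogate sketching~\cite{DBPM} draw a DPP, using information about the population covariance. Random truncation of a series~\cite{RG,Kahale} removes the bias of iterative methods, with a random and unbounded number of examples.

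The closest work is determinantal averaging~\cite{DM}, which uses only a local random sample. For Newton steps it gives relative error $\eta/\sqrt M$ with probability $1-\delta$, provided that the local sample size is at least $C\eta^{-2}Kd\log^3(d/\delta)$. Our guarantee replaces the factor $d$ by a logarithm. It is stated through second moments, so its dependence on $\delta$ is weaker.

Two ingredients of our construction are borrowed. The accept-reject sampler and its coupon collector analysis are from~\cite{BTA}, and the sampler also appears in~\cite{DCMW}. The fact that determinants are affine in rank-one updates, and so behave well under expectations, is central to~\cite{MSS,DM,DLM}. What is new here is the weight, the treatment of an unreliable preconditioner, and the lower bound.

\section{Averaging via coupon collection}
\label{sec:main}

Every rule below forms a $d\times(d+1)$ matrix $Z=[U\,|\,c]$ and returns $\det U$ and $\adj(U)c$. By Cramer's rule, each of these $d+1$ numbers equals $\det(ZY)$ for a fixed $Y\in\R^{(d+1)\times d}$. Exactness therefore holds if $\E\det(ZY)$ is a multiple of $\det([\Sigma\,|\,b+g]Y)$, with a factor that does not depend on $Y$.

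\subsection{State-of-the-art rule}

We first rederive determinantal averaging, with a lemma that will be used again.

\begin{lemma}
\label{lem:sum}
Let $z_1,\dots,z_T$, $T\geq d$, be i.i.d.\ integrable $d\times d$ matrices of rank at most one. Let $P$ be fixed, and write $\det(P+t\,\E z_1)=\sum_jc_jt^j$. Then $\E\det(P+t\sum_kz_k)=\sum_j(T)_jc_jt^j$.
\end{lemma}

\begin{proof}
Expand $\det(P+\sum_kt_kz_k)$ around $P$. It is affine in each $t_k$, so only derivatives in distinct directions $z_k$ appear. There are $\binom Tj$ of order $j$, and by independence each has mean $j!\,c_j$.
\end{proof}

Let $\hat\Sigma$ and $\hat b$ be the empirical means of $xx^\top$ and $xy$. Determinantal averaging uses $Z=[\hat\Sigma\,|\,\hat b+\frac{n-d+1}{n}g]$, where the factor in front of $g$ accounts for the fixed sample size. By Lemma~\ref{lem:sum} it is exact, with $\E a=n^{-d}(n)_d\det\Sigma$.

\begin{proposition}
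\label{prop:det}
If $n\geq2Kd$, determinantal averaging is $C$-efficient on $\D(K,\kappa)$ for every $\kappa$.
\end{proposition}

\begin{proof}
By a linear change of variables, assume $\Sigma=I$. Then $\E a\geq1-d^2/(2n)\geq3/4$. Let $W=\exp(2(\tr\hat\Sigma-d))$. Since $\lambda\leq e^{\lambda-1}$, we have $a^2\leq W$ and $\|\adj\hat\Sigma\|^2\leq e^2W$. The variable $2(\ell(x)-d)/n$ is centred, lies in $[-1,1]$ and has variance at most $4Kd/n^2$. Hence $\E W\leq e^2$, and $W/\E W=\prod_k\omega(x_k)$ for a density $\omega\leq e$ with $\E(\omega-1)^2\leq C/n$.

Under this product density the vectors $x_kr_k+g$ are i.i.d., with total variance at most $ev$. Their mean is $\E[(\omega-1)xr]$, of squared norm at most $Cv/n$. The claim follows from
\[
u-aw^*=\adj(\hat\Sigma)\Big(\frac1n\sum_k(x_kr_k+g)-\frac{d-1}{n}g\Big).\qedhere
\]
\end{proof}

The weakness is visible in this proof: $\log a$ behaves like $\tr\hat\Sigma$, whose variance can be of order $Kd/n$. We would like a weight that stops growing once it has seen enough data.

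\subsection{Using a gradient pass}
\label{sec:pass}

The accept-reject sampler has this property. Suppose $\Sigma=I$ and $\gamma\leq1/K$. Accept each proposal $x$ with probability $\gamma\|\Pi x\|^2$, where $\Pi$ projects away the points already accepted. After $t$ acceptances the success rate is $\gamma(d-t)$, whatever the law of $x$. The time to accept $d$ points is thus that of a coupon collector who draws each of $d$ coupons with probability $\gamma$. The accepted points form a projection DPP, on which least squares is unbiased~\cite{DWH}. When $\Sigma$ is only known approximately, however, they have the wrong law.

Consider instead the recursion
\begin{equation}
\label{eq:basic}
Z_0=0,\qquad Z_t=Z_{t-1}+\gamma x_t\big([x_t^\top,y_t]-x_t^\top Z_{t-1}\big).
\end{equation}
Its last column is the SGD iterate, and $U_T=I-(I-\gamma x_Tx_T^\top)\cdots(I-\gamma x_1x_1^\top)$. The local answer $U_T^{-1}c_T$ is the fixed point of the SGD epoch, an object familiar from Kaczmarz's method~\cite{CEG}. For $T=d$, $\det U_T$ is the product of the $d$ acceptance probabilities above. The next lemma shows that when $\Sigma=I$, its mean is the probability that the sampler has finished after $T$ proposals. It also shows that exactness holds for \emph{every} $\Sigma$.

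\begin{lemma}
\label{lem:coupon}
Let $(p_t,h_t,q_t)\in\R^d\times\R^d\times\R^{d+1}$, $t\leq T$, be independent triples, with $p_t,h_t$ bounded and $q_t$ integrable. Suppose that $\E\,p_th_t^\top=\gamma_tS$ and $\E\,p_tq_t^\top=\gamma_tF$, where $\gamma_t>0$ and $S$ is symmetric with eigenvalues $\sigma_i$. Define
\[
Z_0=0,\qquad Z_t=Z_{t-1}+p_t(q_t^\top-h_t^\top Z_{t-1}).
\]
There is a number $Q$, depending only on $S$ and the $\gamma_t$, such that $\E\det(Z_TY)=Q\det(FY)$ for all $Y$. If $S\succ0$ and $\gamma_t\tr S\leq1$ for all $t$, then $Q\det S$ is the probability of collecting all $d$ coupons when draw $t$ yields coupon $i$ with probability $\gamma_t\sigma_i$.
\end{lemma}

\begin{proof}
Fix all triples except the $t$-th. Then
\[
Z_TY=P_0+P_1p_t(q_t^\top-h_t^\top Z_{t-1})Y,
\]
where $P_0$, $P_1$ and $Z_{t-1}$ do not involve that triple. This is a rank-one perturbation of $P_0$, so its determinant is an affine function of $(p_th_t^\top,p_tq_t^\top)$. We may therefore replace the triples, one at a time, by any others with the same two means.

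Let $f_1,\dots,f_d$ be an orthonormal eigenbasis of $S$. Use the triple $(f_i,\ d\gamma_t\sigma_if_i,\ d\gamma_tF^\top f_i)$, with $i$ uniform. By induction $Z_T=DF$, where $D$ is diagonal in this basis and does not depend on $F$. This proves the identity, with $Q=\E\det D$.

For the second claim take $F=[S\,|\,0]$. Use the triple $(f_i,f_i,F^\top f_i/\sigma_i)$ with probability $\gamma_t\sigma_i$, and zero with the remaining probability. Such a step overwrites $f_i^\top Z$ with $[f_i^\top,0]$. Hence $\det U_T$ is $1$ if every $i$ has been drawn, and $0$ otherwise.
\end{proof}

\subsection{Preconditioning without losing exactness}

For the collector to finish quickly, the eigenvalues must be comparable. Each machine will therefore whiten its data using a pilot batch. On rare machines the pilot misses a direction, some whitened examples are very long, and~\eqref{eq:basic} explodes. Such machines cannot be ignored, because $M$ is arbitrary. Discarding the long examples would change the target.

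Alg.~\ref{alg:main} deals with this in two ways. A guard batch silences the machine if long examples are frequent. A correction batch then restores their contribution along fixed orthogonal directions, so that a direction missed by the pilot inflates the determinant only once. Neither batch has any effect when the pilot is accurate. We take $H=\lceil e^{18}\rceil$, let $T$ be the largest even integer with $(H+3)T\leq n$, and set
\[
\gamma_t=8/\nu_t,\qquad \nu_t=32K+(t-T/2)_+ .
\]
No attempt is made to optimise constants.

\begin{algorithm}[t]
\caption{Weight and answer of one machine}
\label{alg:main}
\emph{Pilot ($T$ examples).} Set $A\gets\frac1T\sum xx^\top+\frac12I$. Replace $g$ by $A^{-1/2}g$ and every remaining $x$ by $A^{-1/2}x$. Call an example \emph{long} if now $\|x\|^2>2K$, and \emph{short} otherwise\;
\emph{Guard ($HT$ examples).} If one of them is long, return $(a,u)=(0,0)$\;
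\emph{Correction ($T$ examples).} Draw $\Gamma\sim\mathrm{Gamma}(T+1,1)$. Set $[R\,|\,\rho]\gets\Gamma^{-1}\sum_{\text{long}}x[x^\top,y]$. Compute an orthonormal eigenbasis $f_1,\dots,f_d$ of $R$\;
\emph{Pass ($T$ examples).} Set $Z\gets0$\;
\ForEach{$t\in1\ldots T$}{
Toss a fair coin\;
On heads, if $x_t$ is short, set $Z\gets Z+\gamma_tx_t([x_t^\top,y_t]-x_t^\top Z)$\;
On tails, draw $i$ uniformly and set $Z\gets Z+\gamma_td\,f_if_i^\top[R\,|\,\rho+g]$\;
}
Write $Z=[U\,|\,c]$. Return $a=\det U$ and $u=A^{-1/2}\adj(U)c$\;
\end{algorithm}

From here on we use the whitened coordinates, in which the moments are denoted $\St$ and $\tilde b$. The quantities $\ell$, $r$, $v$ and the norm of the error are unchanged. Let $[\Ss\,|\,b_{\mathrm s}]$ be the contribution of the short examples to $[\St\,|\,\tilde b]$.

Condition on the pilot and on the correction step. Lemma~\ref{lem:coupon} applies with step sizes $\gamma_t/2$ and $S=\Ss$, and gives
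\[
\E\det(ZY)=Q\det\big([\Ss+R\,|\,b_{\mathrm s}+\rho+g]Y\big),
\]
where $Q$ depends on the pilot only. Now average over the correction step. Since $\E\,\Gamma^{-j}=1/(T)_j$, Lemma~\ref{lem:sum} turns the right-hand side into $Q\det([\St\,|\,\tilde b+g]Y)$. Given the pilot, the guard is independent of the rest. Thus $\E[u-aw^*\mid\text{pilot}]=0$, however poor the pilot is. Adding moment bounds gives our main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C_0$ such that, if $n\geq C_0K\log(2K\kappa)$, Alg.~\ref{alg:main} satisfies
\[
\E u=(\E a)\,w^*,\qquad \E(a-1)^2\leq\frac5{T^2},\qquad \E\|u-aw^*\|_\Sigma^2\leq\frac{Cv}{n}
\]
for every distribution in $\D(K,\kappa)$ and every $g$. In particular it is $C$-efficient. It uses $\O(nd^2)$ operations and two eigendecompositions of size $d$.
\end{theorem}

\begin{proof}
Exactness was derived above, and the integrability it needs follows from the bounds below. Let $\beta=e^{-T/(128K)}$. For $C_0$ large enough, $T\geq128d$ and $\beta\leq(T\kappa)^{-50}$.

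Let $V$ be the indicator that the guard is passed. We define the last two steps whether or not $V=1$. Let $M_t=I-\gamma_tx_tx_t^\top$ if step $t$ uses an example, and $M_t=I$ otherwise. These matrices are contractions, since $\gamma_t\leq1/(4K)$. By telescoping,
\[
U=I-B+\Delta,\qquad B=M_T\cdots M_1,\qquad \Delta=\sum_{t\text{ tails}}\gamma_td\,M_T\cdots M_{t+1}f_{i_t}f_{i_t}^\top R .
\]
Put $\xi=\max(1,T/\Gamma)$ and $\Psi=\xi\,\Phi(B)\Phi(\Delta)$. By~\eqref{eq:phi}, both $|\det U|$ and $\|\adj U\|$ are at most $\Psi/\xi$.

The residuals have only two moments, so we prove bounds that remain true when the value of any one example of the last two batches is fixed. We write $\E'$ and $\Pr'$ for this conditioning.

\emph{Step 1: the pilot.} We always have $\St\preceq2\kappa I$. Let $J$ be the number of eigenvalues of $\St$ outside $[1/2,2]$. These eigenvalues are reciprocals of eigenvalues of $\Sigma^{-1/2}A\Sigma^{-1/2}$. That matrix lies between $\hat S$ and $\hat S+I/2$, where $\hat S$ is the empirical second moment of the isotropic pilot vectors $z=\Sigma^{-1/2}x$. If $J\geq j$, then $\hat S$ has $k=\lceil j/2\rceil$ eigenvalues below $1/2$, or $k$ eigenvalues above $3/2$. The matrices $(zz^\top)^{[k]}$ are positive semidefinite, have norm at most $K$ and mean $kI$. Matrix Chernoff gives
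\begin{equation}
\label{eq:J}
\Pr(J\geq j)\leq2\big(de^{-T/(12K)}\big)^{k}\leq2(T\kappa)^{-24j}.
\end{equation}
In Steps 2 and 3 the pilot is fixed, and $\theta$ is the probability that an example is long.

\emph{Step 2: the product $B$.} The matrix $\St^{-1/2}(\St-\Ss)\St^{-1/2}$ is positive semidefinite with trace at most $K\theta$. Hence $\Ss\succeq\St/2$, as quadratic forms, on a subspace of codimension at most $2K\theta$. The number $J'$ of eigenvalues of $\Ss$ below $1/4$ thus satisfies $J'\leq J+2K\theta$. When step $t$ uses an example, $M_t^2=I-\gamma'x_tx_t^\top$ with $\gamma'\geq\gamma_t$. Therefore
\[
\E\,\Lambda^j(M_t^2)\preceq I-\tfrac{\gamma_t}2\Ss^{[j]}\preceq\big(1-\tfrac{\gamma_t}8(j-J')_+\big)I .
\]
At least $T/4$ steps have $\gamma_t=1/(4K)$ and an example that is not fixed, so
\begin{equation}
\label{eq:B}
\E'\|\Lambda^jB\|_F^2\leq d^j\beta^{(j-J')_+}.
\end{equation}
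For $s\in[0,1]$ we have $(1+s)^8\leq1+255s\leq(1+1/d)(1+2^{14}ds^2)$. With $L=2^{14}d^2\leq T^2$, this yields
\begin{equation}
\label{eq:PhiB}
\E'\Phi(B)^8\leq e\,\E'\det(I+2^{14}dB^\top B)\leq e\sum_jL^j\beta^{(j-J')_+}\leq9L^{J+2K\theta}.
\end{equation}

\emph{Step 3: the correction $\Delta$.} Let $N$ be the number of long examples in the correction batch. Let $\lambda_i$ be the eigenvalues of $\Gamma R=\sum_{\text{long}}xx^\top$, of which $k\leq\min(N,d)$ are non-zero. Let $n_i$ count the tails steps with index $i$. Then $\|\Delta f_i\|\leq\xi\cdot\frac{\lambda_i}{4K}\cdot\frac{dn_i}T$. Applying~\eqref{eq:phi} to $\Delta=\sum_i(\Delta f_i)f_i^\top$ gives
\[
\Phi(\Delta)\leq\xi^k\exp\Big(\frac dT\sum_{\lambda_i>0}n_i\Big)\det\Big(I+\frac1{4K}\sum_{\text{long}}xx^\top\Big).
\]
We bound the three factors in turn.
\begin{itemize}
\item For $j\leq T/2$, $\E(T/\Gamma)^j=T^j/(T)_j\leq2^j$. So $\E\,\xi^{8(k+1)}\leq2^{8k+9}$.
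\item Given the correction step, the sum of the $n_i$ is binomial with parameters $T$ and $k/(2d)$. As $e^{8d/T}-1\leq16d/T$, the eighth moment of the second factor is at most $e^{8k}$.
\item Split $\R^d$ into the span of the eigenvectors of $\St$ with eigenvalue above $2$, and its orthogonal complement. The determinant of a positive definite matrix is at most the product of those of its diagonal blocks. The first block has size at most $J$ and norm at most $T\kappa$, because $\|x\|^2\leq2\kappa K$. On the complement each $x$ has squared norm at most $2K$. The third factor is therefore at most $(T\kappa)^Je^{N/2}$.
\end{itemize}
Under $\Pr'$, $N$ is stochastically dominated by $1+\mathrm{Bin}(T,\theta)$. Consequently
\begin{equation}
\label{eq:PhiD}
\E'(\xi\Phi(\Delta))^8\leq2^9(T\kappa)^{8J}\,\E'e^{18N}\leq C(T\kappa)^{8J}\exp(e^{18}T\theta).
\end{equation}

\emph{Step 4: the rare event.} The guard is passed with probability at most $e^{-HT\theta}$. Combine this with~\eqref{eq:PhiB}, \eqref{eq:PhiD} and Cauchy--Schwarz. Since $K\log L\leq T$, the guard absorbs every term involving $\theta$:
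\[
\E'[V\Psi^4\mid\text{pilot}]\leq C(T\kappa)^{5J}.
\]
By~\eqref{eq:J}, $\E'[V\Psi^4]\leq C$.

Let $\G$ be the event that $J=0$ and $\|B\|_1\leq1/T$. When $J=0$ no example is long, so $\theta=0$ and $J'=0$. By~\eqref{eq:J}, \eqref{eq:B} with $j=1$, and Markov's inequality,
\[
\Pr{}'(\G^c)\leq2(T\kappa)^{-24}+T^2d^2\beta\leq3(T\kappa)^{-24}.
\]
Another application of Cauchy--Schwarz gives
\begin{equation}
\label{eq:rare}
\E'[V\Psi^2\mathbf 1_{\G^c}]\leq C(T\kappa)^{-12}.
\end{equation}
On $\G$ we have $V=1$, $\Delta=0$ and $|a-1|\leq2/T$. Off $\G$ we have $(a-1)^2\leq2V\Psi^2+2$. This proves the bound on the weight.

Next let $\zeta_t=c_t-U_tw^*$, so that the error vector is $V\adj(U)\zeta_T$. A step that uses an example maps $\zeta$ to $M_t\zeta+\gamma_tx_tr_t$. A tails step adds $\gamma_td\,f_if_i^\top(g+\Gamma^{-1}\sum_{\text{long}}xr)$. As $\gamma_td\leq1$,
\[
\|\zeta_T\|\leq\xi\Big(T\|g\|+\sum\|xr\|\Big),
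\]
the sum running over the $2T$ examples of the last two batches. Here $\|xr\|^2\leq2\kappa\ell(x)r^2$ and $\|g\|^2\leq2\kappa v$. Square this bound using Cauchy--Schwarz, and apply~\eqref{eq:rare} to each term with the corresponding example fixed. The event $\G^c$ then contributes at most $C\kappa^2T^2v(T\kappa)^{-12}\leq Cv/T$ to the mean squared error.

\emph{Step 5: the typical event.} Fix a pilot with $J=0$, so that $R=0$, $\rho=0$ and $I/2\preceq\St\preceq2I$. Since $\E\,xr=-g$, the mean increment of $\zeta$ is $-\frac{\gamma_t}2\St\zeta$. Therefore
\begin{align*}
\E[\|\zeta_t\|^2\mid\zeta_{t-1}=\zeta]
&=\|\zeta\|^2-\gamma_t\zeta^\top\St\zeta+\tfrac{\gamma_t^2}2\big(\E\|x\|^2(r-x^\top\zeta)^2+d\|g\|^2\big)\\
&\leq\|\zeta\|^2-\gamma_t(1-2K\gamma_t)\zeta^\top\St\zeta+2\gamma_t^2v\\
&\leq(1-2/\nu_t)\|\zeta\|^2+128v/\nu_t^2 .
\end{align*}
Using $\nu_{t-1}\geq\nu_t-1$, induction gives $\E\|\zeta_t\|^2\leq128v/\nu_t$, and so $\E\|\zeta_T\|^2\leq256v/T$. On $\G$ we have $\|\adj U\|\leq2$, so $\G$ also contributes at most $Cv/T$.
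\end{proof}

\subsection{Some refinements}

\subsubsection{Recovering the leading constant}

The constant in Theorem~\ref{thm:main} is large because most examples go to the guard. A final Newton step on fresh data removes this loss. Let $\eta=K\log(2n\kappa)/n$, and run Alg.~\ref{alg:main} with $T$ the smallest even integer above $n\eta^{1/3}$. From $T$ further examples form $A'=\frac1T(I+\sum xx^\top)$. From the remaining $n'$ examples form $\hat\Sigma$ and $\hat b$. In the original coordinates, return $a$ and
\[
u'=u+A'^{-1}\big(a(\hat b+g)-\hat\Sigma u\big).
\]

\begin{proposition}
If $\eta$ is below an absolute constant, this rule is $(1+C\eta^{1/6})$-efficient on $\D(K,\kappa)$.
\end{proposition}

\begin{proof}
With $\bar z$ the mean of $xr+g$ over the last batch,
\[
u'-aw^*=(I-A'^{-1}\hat\Sigma)(u-aw^*)+aA'^{-1}\bar z .
\]
Both terms are centred, by independence. Pass to coordinates in which $\Sigma=I$. Then $\|A'^{-1}\|\leq T\kappa$ always. By matrix Chernoff, $\|A'-I\|\leq6\eta^{1/3}$ except with probability $2d(2n\kappa)^{-8}$. Hence $\E\|A'^{-1}-I\|^2\leq C\eta^{2/3}$. Moreover $\E\|(\hat\Sigma-I)w\|^2\leq K\|w\|^2/n'$ for fixed $w$, and $\E\|\bar z\|^2\leq v/n'$, with $n'\geq n(1-C\eta^{1/3})$. The two terms thus have $L^2$ norms at most $C\eta^{1/3}\sqrt{v/T}\leq C\eta^{1/6}\sqrt{v/n}$ and $(1+C\eta^{1/3})\sqrt{v/n}$.
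\end{proof}

So when $n\gg K\log(K\kappa)$, one round of averaging matches the asymptotic error of pooled least squares, including its constant.

\subsubsection{Removing the weights}

Since $a$ is close to $1$, we can divide by $\E a$ with a randomly truncated series, in the manner of~\cite{RG}.

\begin{corollary}
Let $n\geq C_0K\log(2K\kappa)$. On $\D(K,\kappa)$ there is an estimator $\tilde w$, using at most $2n$ examples on average, such that $\E\tilde w=w^*$ and $\E\|\tilde w-w^*\|_\Sigma^2\leq C(v/n+\|w^*\|_\Sigma^2/n^2)$. When $y=0$ it is linear in $g$, and so defines an unbiased estimator of $\Sigma^{-1}$.
\end{corollary}

\begin{proof}
Take independent runs $(a_k,u_k)$ of Alg.~\ref{alg:main} and an independent $G$ with $\Pr(G\geq k)=2^{1-k}$. Set $\tilde w=\sum_{k\leq G}2^{k-1}u_k\prod_{j<k}(1-a_j)$. The $k$-th term has mean $m(1-m)^{k-1}w^*$ and $L^2$ norm at most $(\sqrt{10}/T)^{k-1}\|u\|_{L^2}$. The means sum to $w^*$. For the error, sum these norms over $k\geq2$ and use $u_1-w^*=(u_1-a_1w^*)+(a_1-1)w^*$.
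\end{proof}

\section{A worked example}
\label{sec:example}

We report no experiments, but the stratified design can be computed by hand. Let $x=\sqrt K\,e_i$ with probability $1/K$ for each $i$, and $x=0$ otherwise. For simplicity let the sample size be Poisson with mean $n$.

The determinantal weight is proportional to the product of the $d$ stratum counts. The weight of the basic pass~\eqref{eq:basic}, with $\gamma=1/K$, is the indicator that no count is zero. The ratios $\E a^2/(\E a)^2$ are respectively
\[
(1+K/n)^d\qquad\text{and}\qquad(1-e^{-n/K})^{-d}.
\]
For $d=1000$ and $n=10K$, the first exceeds $10^{41}$ and the second is below $1.05$. A ratio of $2$ takes about $1440K$ examples with the first weight, and about $7.3K$ with the second.

\section{Discussion and perspectives}
\label{sec:discussion}

The coupon collector suggests that a factor $\log d$ is needed, as it is for the thinning problem of~\cite{BTA}. The factor $\log\kappa$ is more surprising, since Proposition~\ref{prop:det} does not involve $\kappa$. Both are in fact unavoidable, even with signed weights and unlimited computation.

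\begin{theorem}
\label{thm:lower}
Let $K\geq16d$, $\kappa\geq5$ and $\alpha\geq2$. Every rule that is $\alpha$-efficient on $\D(K,\kappa)$ for least squares has
\[
n\geq c_\alpha K\min\{d,\log(d\kappa)\},
\]
where $c_\alpha>0$ depends only on $\alpha$. The same holds for Newton steps.
\end{theorem}

\begin{proof}
Let $K'=K/4$, and let $s=2^k$ be the largest power of two with $1+s^2\leq\kappa$. For each coordinate $i$ we use a \emph{base atom} $(\sqrt{K'}e_i,\sqrt{K'})$ and \emph{level-$l$ atoms} $(2^l\sqrt{K'}e_i,0)$, $0\leq l\leq k$. Any unassigned mass is put on $(0,0)$.

\emph{Step 1: every stratum must be seen.} Give mass $p_i$ to the $i$-th base atom and $q_i$ to the $i$-th level-$0$ atom. Near the point $p_i=q_i=1/K'$ these distributions lie in the class, and $w_i^*=p_i/(p_i+q_i)$. Both $m=\E a$ and $\E u$ are polynomials in $(p,q)$. Exactness gives $(p_i+q_i)\E u_i=p_im$ on an open set, hence identically. So $p_i+q_i$ divides $m$, and $m=0$ whenever $p_i=q_i=0$.

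Now take $p_i=q_i=1/K'$ for all $i$. Conditionally on missing a given non-empty set of strata, the sample is i.i.d.\ from a distribution for which $m=0$. By inclusion-exclusion, $m=\E[a\mathbf 1_{\mathcal S}]$, where $\mathcal S$ is the event that all strata are seen. Cauchy--Schwarz gives $\Pr(\mathcal S)\geq1/\alpha$. On the other hand $\Pr(\mathcal S)\leq2n/K'$. By negative association of multinomial counts~\cite{DR}, also
\[
\Pr(\mathcal S)\leq\big(1-(1-2/K')^n\big)^d\leq\exp(-de^{-4n/K'}).
\]
Together these imply
\begin{equation}
\label{eq:lb1}
n\geq\frac{K'}{2\alpha}\qquad\text{and}\qquad n\geq c_\alpha K\log(2d).
\end{equation}
This proves the theorem if $d<8$ or $\sqrt s<8\alpha^2d$. Assume neither holds, so that $\log(d\kappa)\leq C\log s$. We may also assume $n\leq\frac{K'}8\log s$, as otherwise we are done. It remains to show that $n\geq c_\alpha Kd$.

\emph{Step 2: the weight must grow with the scale.} For $0\leq j\leq d$, let $D_j$ give mass $1/K'$ to every base atom and to the level-$k$ atoms of the coordinates $i\leq j$. Let $m_j$ be the mean weight under $D_j$. Here $w_i^*=1/\Sigma_{ii}$, with $\Sigma_{ii}=1+s^2$ for $i\leq j$ and $\Sigma_{ii}=1$ otherwise. Also $v\leq K'\E y^2\leq2dK'$.

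The origin has mass at least $1/2$, so $D_j\geq e^{-4/K'}D_{j-1}$ as measures. Keeping only coordinate $j$ of the error, and then using Jensen's inequality and exactness under $D_{j-1}$,
\[
\frac{2\alpha dK'}n\,m_j^2\geq(1+s^2)e^{-4n/K'}\,\E_{D_{j-1}}\Big(u_j-\frac a{1+s^2}\Big)^2\geq\frac{s^2}2e^{-4n/K'}m_{j-1}^2 .
\]
By~\eqref{eq:lb1} and our assumptions, $m_j^2\geq s\,m_{j-1}^2$. Hence
\begin{equation}
\label{eq:up}
\log_2|m_d/m_0|\geq dk/2 .
\end{equation}

\emph{Step 3: a stable weight cannot grow so fast.} Consider two distributions in the class, with mean weights $m$ and $m'$. Let $h^2=\sum(\sqrt P-\sqrt{P'})^2$, where $P$ and $P'$ are the laws of their samples of size $n$. Cauchy--Schwarz gives $|m-m'|\leq h\sqrt\alpha(|m|+|m'|)$. So $|m|\leq2|m'|$ whenever $h\leq1/(3\sqrt\alpha)$.

We now travel from $D_d$ back to $D_0$, moving all coordinates at once. Let $E_l$ give mass $1/K'$ to every base atom and every level-$l$ atom. Thus $E_k=D_d$, and we set $E_{-1}=D_0$. For $0\leq l\leq k$ and $\varphi\in[0,\pi/2]$, the mixture $\cos^2\!\varphi\,E_l+\sin^2\!\varphi\,E_{l-1}$ has leverage at most $4K'=K$ and lies in the class. Only a mass $d/K'$ moves, and $h^2$ is subadditive over independent examples. Two angles therefore give $h^2\leq nd(\varphi-\varphi')^2/K'$. Each of the $k+1$ segments can be cut into at most $1+5\sqrt{\alpha nd/K'}$ pieces with $h\leq1/(3\sqrt\alpha)$. Hence
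\[
\log_2|m_d/m_0|\leq2k\big(1+5\sqrt{\alpha nd/K'}\big).
\]
Comparing with~\eqref{eq:up} and using $d\geq8$ gives $n\geq K'd/(1600\alpha)$.

For Newton steps, set all responses to zero and $g=(1,\dots,1)^\top$. In Step 1, $w_i^*=1/(K'(p_i+q_i))$, so $p_i+q_i$ again divides $m$. In Step 2, $w^*$ is unchanged and $v\leq(K'+d)d\leq2dK'$. Step 3 is the same.
\end{proof}

Proposition~\ref{prop:det} and Theorems~\ref{thm:main} and~\ref{thm:lower} combine as follows.

\begin{corollary}
Fix a large enough constant $\alpha$. For $\kappa\geq5$ and $16d\leq K\leq(d\kappa)^{\O(1)}$, the smallest local sample size that admits an $\alpha$-efficient rule on $\D(K,\kappa)$ is
\[
\Theta\big(K\min\{d,\log(d\kappa)\}\big).
\]
\end{corollary}

The extra factor $d$ in determinantal averaging is therefore the cost of knowing nothing about the scale of the data. Polynomial bounds on the spectrum, such as a ridge term and bounded features provide, reduce it to a logarithm.

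Several limits of these results deserve mention. When $K$ is superpolynomial in $d\kappa$, our upper bound has $\log K$ where the lower bound has $\log d$. The lower bound concerns weighted averaging under the moment conditions of Definition~\ref{def:efficient}, and does not cover servers that combine messages in other ways. The constants of Alg.~\ref{alg:main} are far too large for direct use, although the basic pass~\eqref{eq:basic} needs no guard on data that are already well conditioned. Finally, Lemma~\ref{lem:coupon} rests on the linearity of the least squares gradient, and we do not know whether exact weights exist for other losses.

\end{document}
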